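# Equilibrium Learning via Crowd Aversion: Optimal Sample Complexity Without the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for learning Nash equilibria among $N$ interchangeable agents pass through the mean-field limit. Equilibria of that limit can be useless in the $N$-agent game unless $N$ is exponential in the horizon $H$. In this paper, we learn in the $N$-agent game itself. Let $\Theta$ be a finite class of permutation invariant general-sum Markov games that contains the true game, with $S$ local states and $A$ local actions. We prove that $O(\log|\Theta|/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-Nash equilibrium whenever $N\ge 8HSA/\varepsilon$. No Lipschitz, monotonicity or independence condition is needed. The number of episodes is optimal up to a constant. For two actions, the condition on $N$ is optimal up to polylogarithmic factors, since below it learning can take superpolynomially many episodes. In large state spaces, $S$ is replaced by a *crowd dimension*, which we bound for latent-state, low-rank and Gaussian dynamics. For set transformer dynamics, the number of episodes is logarithmic in $N$. Our starting point is the idea of Zhang et al. (2022) that the joint law of all agents can be estimated at a price set by the parameter space.

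## 1 Introduction

Many problems in Multi-Agent Reinforcement Learning (MARL) involve a large number of self-interested agents who obey the same rules. Without structure, finding an approximate Nash equilibrium takes exponentially many payoff queries in the number of agents $N$ (Babichenko, 2016; Rubinstein, 2016). The usual way to exploit symmetry is to send $N$ to infinity and learn the resulting Mean-Field Game (MFG). Huang, He and Krause (2024) showed that a Lipschitz MFG from a realizable model class can be learned with polynomially many samples.

This does not solve the $N$-agent problem. Yardim, Goldman and He (2024) constructed a Lipschitz game in which the mean-field equilibrium can be exploited for a constant fraction of the total reward unless $N=\Omega(2^H)$. Treating the population histogram as a tabular state does not help either, because there are $\binom{N+S-1}{S-1}$ histograms. These results leave the following question open.

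> *Can Nash equilibria of symmetric Markov games be learned with polynomially many episodes when the number of agents is only polynomial in the horizon?*

In this paper, we answer this question affirmatively and locate the population size at which the answer changes. We build on an idea that Zhang et al. (2022) developed for cooperative offline MARL. They avoid the limit and estimate the *joint* transition kernel of all $N$ agents. Since the agents share parameters, the estimation error grows only logarithmically in $N$.

Three obstacles separate this idea from equilibrium learning. (i) An estimate is accurate only under the policies that were played, whereas an equilibrium must resist every unilateral deviation. One agent may steer the population to a configuration that has never been observed. (ii) The estimate must be a permutation invariant Markov kernel, and its error must not accumulate over the horizon. (iii) A small population can simulate a hard single-agent problem, so some condition on $N$ is unavoidable. We take these in turn.

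First, we introduce *crowd-averse* policies. They are equilibria of the estimated game in which an agent receives a bonus for being conspicuous. A deviating agent either stays hidden in the crowd, in which case the on-policy error applies to it, or collects a bonus that covers any model error. Only a few agents can be conspicuous at once, so the bonus costs $O(HSA/N)$ per agent. Hence the Nash gap in the true game is controlled by the *on-policy* error alone (Theorem 1).

Second, we estimate the joint kernel by a pointwise median of a tempered posterior. The resulting algorithm has average Nash gap $O(HSA/N+\sqrt{\log|\Theta|/T})$ after $T$ episodes (Theorem 2). It extends to large state spaces, several agent types, and set transformers (Corollary 1).

Finally, we show that both terms are needed (Theorems 3 and 4). The table compares our guarantee with the best general one that we know of. It takes total reward at most one and constant confidence, and $L_r$ is the Lipschitz constant of the reward.

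| | Dynamics | Episodes | Agents needed |
|---|---|---|---|
| Huang, He and Krause (2024), transferred to $N$ agents by Yardim, Goldman and He (2024) | Lipschitz, independent across agents | $\tilde O\big(H^7(1+L_rH)^2SA\log^3\lvert\Theta\rvert/\varepsilon^2\big)$ | exponential in $H$ in the worst case |
| Theorem 2 | any permutation invariant kernel | $O(\log\lvert\Theta\rvert/\varepsilon^2)$ | $8HSA/\varepsilon$ |

The two rows use information differently. The earlier algorithm records one agent per episode and returns a policy that reads only the local state. We record all agents, and our policy also reads the population histogram. Neither algorithm is computationally efficient.

**Technical Novelties.** Theorem 1 converts on-policy prediction error into a Nash gap with no coverage coefficient and no stability condition on the population dynamics. Its proof compares the laws of the whole histogram path with and without a deviation. It never tracks the distance between two population flows, which is the source of the exponential factor in mean-field arguments. Proposition 1 bounds how well agents can be re-identified from an unlabeled sample when their transition laws all differ.

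**More Related Work.** MFGs with general function approximation were first analyzed by Huang, Yardim and He (2024). Yardim and He (2024) learn from $N$-agent trajectories in $\tilde O(\varepsilon^{-6})$ episodes, up to a bias, for monotone games whose transitions do not depend on the population. Goldberg and Roth (2016) bound the query complexity of one-shot games by their description length. Foster et al. (2023) give a general theory of equilibrium learning through estimation.

Several of our tools have a history. That noise makes most members of a large group negligible is classical in game theory (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000). The same effect underlies algorithms for anonymous games (Goldberg and Turchetta, 2017) and privacy amplification by shuffling (Feldman et al., 2021). Our action probabilities have the inverse-gap form of Abe and Long (1999) and Foster and Rakhlin (2020), which Levy et al. (2023) extended to occupancy measures. Geist et al. (2022) relate crowd aversion to exploration. Tempered posteriors were analyzed by Walker and Hjort (2001) and Zhang (2006), and geometric medians by Minsker (2015).

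## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For distributions $P,Q$ on a finite set, $\mathrm{TV}(P,Q)=\mathbb E_Q(1-P/Q)_+$ is the total variation distance, and $\mathrm{Hel}^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. The Hellinger distance $\mathrm{Hel}$ is a metric, and $\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$.

**Homogeneous Markov Games.** Each of $N$ agents has a state in a finite set $\mathcal S$ of size $S$ and an action in a finite set $\mathcal A$ of size $A$. At step $h\in[H]$, the joint state is $\bar S_h=(s_{h,i})_{i\in[N]}$, the joint action is $\bar A_h=(a_{h,i})_{i\in[N]}$, and $Z_h=(\bar S_h,\bar A_h)$. The outcome $O_h=((r_{h,i})_{i\in[N]},\bar S_{h+1})$ is drawn from $P_h(\cdot\mid Z_h)$. The game $P$ is *homogeneous* if
$$P_h(\psi(o)\mid\psi(z))=P_h(o\mid z)\quad\text{for every permutation }\psi\text{ of the agents.}$$
The kernel may correlate the agents and may depend on the population in any way.

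Rewards satisfy $r_{h,i}\in\{0,R_h\}$ for known $R_h\geq0$ with $\sum_hR_h\le1$. Rewards in $[0,R_h]$ reduce to this case by independent unbiased rounding, which preserves homogeneity and expected returns.

The first state $\bar S_1$ is produced by a homogeneous step $h=0$ with $R_0=0$. Its input $Z_0$ consists of a known vector $\bar S_0$ of *types* and a common dummy action. Let $N_*$ be the number of agents of the rarest type present. Any exchangeable initial distribution is obtained with one type, and then $N_*=N$. The statements in the abstract and introduction refer to this case.

**Policies and Online Learning.** A general policy may depend on the entire labeled history, and agents randomize independently. For a profile $\pi$, let $P^\pi$ be the law of the trajectory $(Z_0,O_0,\dots,Z_H,O_H)$, and let $J_i^P(\pi)$ be the expected total reward of agent $i$. The *Nash gap* is
$$\mathrm{Gap}_P(\pi)=\max_{i\in[N]}\sup_{\pi'}\big[J_i^P(\pi',\pi_{-i})-J_i^P(\pi)\big],$$
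where $\pi'$ ranges over all general policies. A profile with gap at most $\varepsilon$ is an *$\varepsilon$-Nash equilibrium*.

Let $\nu_h(s)$ count the agents in state $s$ at step $h$, and let $\mu_h(s,a)$ count those that also play $a$. Put $\omega_h=(\mu_{h-1},\nu_h)$. Under an *anonymous policy*, every agent $i$ draws its action from $\pi_h(\cdot\mid s_{h,i},\omega_h)$. The policy is *Markov* if it depends on $\omega_h$ only through $\nu_h$.

In each episode, the learner chooses a profile and observes one trajectory of the unknown game $P^*$.

**Set Transformers.** We use the architecture of Zhang et al. (2022). Row $i$ of $X^{(0)}\in\mathbb R^{N\times d}$ is a fixed embedding of $(h,s_{h,i},a_{h,i})$ in the Euclidean unit ball. Each of $L$ layers has its own parameters and applies
$$X\mapsto\Pi_{\rm norm}\big[\mathrm{SM}(XW_{QK}X^\top)XW_V+\mathrm{rFF}(X)\big].$$
Here $\mathrm{SM}$ is the row-wise softmax and $\Pi_{\rm norm}$ projects each row onto the unit ball. The feedforward map acts on each row by $[\mathrm{rFF}(x)]_k=\sum_{j=1}^m a_{kj}\mathrm{ReLU}(b_{kj}^\top x)$. There are $p=L(2d^2+md+md^2)\le4mLd^2$ parameters.

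## 3 Provable Efficiency of Crowd-Averse Play

This section involves no data. We fix a homogeneous model $\hat P$ and construct a policy that is nearly an equilibrium of every homogeneous game that resembles $\hat P$ under that one policy.

### 3.1 The Crowd Dimension

Suppose that an observer knows $Z_h=z$ and then sees only the histogram $\nu_{h+1}=\nu$. Its belief about the state of agent $i$ is
$$w_{h,i}(s\mid z,\nu)=\hat P_h(s_{h+1,i}=s\mid z,\ \nu_{h+1}=\nu).$$
The *crowd dimension* measures how many agents this observer can re-identify:
$$D(\hat P)=\max_{0\le h<H}\ \max_z\ \mathbb E_{\nu\sim\hat P_h(\cdot\mid z)}\Big[\sum_{s\in\mathcal S}\max_{i\in[N]}w_{h,i}(s\mid z,\nu)\Big].$$

**Proposition 1.** *Every homogeneous game has $D(\hat P)\le S$. Further bounds hold if, for every $h<H$ and $z$, the next states are generated in one of the following ways.*

1. *The agents receive labels in $[k]$ from an arbitrary joint law. They then draw their states independently, from a law determined by their own label, $h$ and $z$. Then $D(\hat P)\le k$.*
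2. *Given $z$ and possibly a common random variable, the states are independent with laws $p_1,\dots,p_N$ satisfying $\sum_s\max_ip_i(s)\le C$. Then $D(\hat P)\le3C^2(1+\log N)$. If $p_1,\dots,p_N$ always span a space of dimension at most $k$, one can take $C=k$.*

The first case includes block models with an unknown decoder. The second includes low-rank dynamics whose features are unknown and depend on the population.

### 3.2 From On-Policy Error to the Nash Gap

For $h\in[H]$, $\omega=(\mu,\nu)$ and $\nu(s)>0$, define the weight
$$\lambda_h(s,\omega)=\frac{\max_iw_{h-1,i}(s\mid z,\nu)}{\nu(s)},\tag{1}$$
where $z$ is any joint state-action with histogram $\mu$. By homogeneity, the choice of $z$ does not matter. If $\nu$ has probability zero given $z$, set $\lambda_h(s,\omega)=1/\nu(s)$. All weights are positive.

We also need a one-step operator. Suppose the joint state at step $h$ has histogram $\nu$, agent $i$ is in state $s$ and plays $a$, and each other agent $j$ independently plays according to a rule $\sigma(\cdot\mid s_{h,j})$. For a function $U$, let
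$$(\hat{\mathcal T}^\sigma_hU)(s,a,\nu)=\mathbb E_{\hat P}\big[r_{h,i}+U(s_{h+1,i},\omega_{h+1})\big].$$
By homogeneity, this depends neither on $i$ nor on the labeling of the joint state.

We call an anonymous policy $\pi$ *crowd-averse for $\hat P$* if it has full support and there are functions $U_1,\dots,U_H$ and $U_{H+1}=0$ such that
$$\big(\hat{\mathcal T}_h^{\pi_h(\cdot\mid\cdot,\omega)}U_{h+1}\big)(s,a,\nu)+\frac{4\lambda_h(s,\omega)}{\pi_h(a\mid s,\omega)}=U_h(s,\omega)\tag{2}$$
for all $h$, $\omega=(\mu,\nu)$, $s$ with $\nu(s)>0$, and $a$. Thus every agent is indifferent among its actions once it is paid the bonus $4\lambda_h/\pi_h$.

**Proposition 2.** *Every homogeneous game has a crowd-averse policy.*

**Theorem 1.** *Let $P$ and $\hat P$ be homogeneous games, and let $\pi$ be crowd-averse for $\hat P$. Then*
$$\mathrm{Gap}_P(\pi)\le\frac{4HA\,D(\hat P)}{N_*}+34\,\mathrm{Hel}(P^\pi,\hat P^\pi).$$
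*If the weights (1) are replaced by $\lambda_h(s,\omega)=1/\nu(s)$, the bound holds with $S$ in place of $D(\hat P)$, and $\pi$ can be chosen Markov.*

With the simpler weights, the bonus is four divided by the expected number of agents that share one's state and action.

The theorem measures error on the joint law of all agents. This distance notices a wrong prediction for a few agents in a rare state, which an average over agents would discount by a factor of $N$. That is why no factor of $S$, $A$ or $H$ multiplies it, and why we estimate the joint kernel.

## 4 Online Equilibrium Learning with Set Transformers

We first treat a general model class and then specialize to set transformers.

**Assumption 1.** The learner knows a class $\{P_\theta\}_{\theta\in\Theta}$ of homogeneous games that contains $P^*$. The set $\Theta$ is a compact metric space, and $\theta\mapsto P_\theta$ is continuous.

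Finite classes satisfy the topological conditions. We write $D=\sup_\theta D(P_\theta)\le S$.

### 4.1 Algorithm

Fix a prior $q_1$ with full support on $\Theta$. In episode $t=1,\dots,T$, the learner does the following.

1. Form the tempered posterior
$$q_t(\mathrm d\theta)\propto q_1(\mathrm d\theta)\prod_{k<t}\prod_{h=0}^HP_{\theta,h}(O^k_h\mid Z^k_h)^{1/2}.$$
2. For each $h$ and $z$, set $\hat P_{t,h}(\cdot\mid z)=P_{\theta',h}(\cdot\mid z)$, where
$$\theta'\in\arg\min_{\vartheta\in\Theta}\int\mathrm{Hel}\big(P_{\vartheta,h}(\cdot\mid z),P_{\theta,h}(\cdot\mid z)\big)\,q_t(\mathrm d\theta).\tag{3}$$
3. Play a policy $\pi_t$ that is crowd-averse for $\hat P_t$.

The objective in (3) depends on $z$ only through its histogram, and we use one minimizer for each step and histogram. Hence $\hat P_t$ is homogeneous and $D(\hat P_t)\le D$.

We use a median because averaging the kernels would give a small posterior mass on bad models a fresh chance to corrupt each of the $H$ steps.

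### 4.2 Analysis of the Estimate

Following the PAC-Bayesian argument of Zhang et al. (2022), we measure complexity by the prior mass near the truth:
$$e(\alpha)=\log\frac1{q_1(\Theta_\alpha)},\qquad\Theta_\alpha=\Big\{\theta:\max_{h,z}\mathrm{TV}\big(P_{\theta,h}(\cdot\mid z),P^*_h(\cdot\mid z)\big)\le\alpha\Big\}.$$
For $\delta\in(0,1)$, let
$$\mathcal E=e\Big(\frac{\delta}{4T(H+1)}\Big)+\log\frac4\delta.$$
A finite class with the uniform prior has $\mathcal E\le\log(4|\Theta|/\delta)$.

**Proposition 3.** *Under Assumption 1, for any rule that chooses $\pi_t$ from past episodes, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\mathrm{Hel}^2\big((P^*)^{\pi_t},\hat P_t^{\pi_t}\big)\le128\,\mathcal E.$$

### 4.3 Bound on the Nash Gap

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the algorithm satisfies*
$$\frac1T\sum_{t=1}^T\mathrm{Gap}_{P^*}(\pi_t)\le\frac{4HAD}{N_*}+385\sqrt{\frac{\mathcal E}{T}}.$$
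*Let $\ell=\lceil\log_2(1/\delta)\rceil$. Using $\ell T$ further episodes, the learner can select one policy $\hat\pi$ such that, with probability at least $1-(\ell+2)\delta$,*
$$\mathrm{Gap}_{P^*}(\hat\pi)\le\frac{4HAD}{N_*}+O\Big(\sqrt{\mathcal E/T}\Big).$$
*With $S$ in place of $D$, all these policies can be taken Markov.*

For a finite class and $N_*\ge8HAD/\varepsilon$, this gives an $\varepsilon$-Nash equilibrium with probability $0.99$ from $O(\log(2|\Theta|)/\varepsilon^2)$ episodes. The horizon and the numbers of states and actions enter only through the condition on the population size.

Now let $\Theta=[-B,B]^p$ with $B\ge1$ parameterize the set transformer, and let $q_1$ be uniform. Given $Z_h$, the pairs $(r_{h,i},s_{h+1,i})$ are drawn independently from $K_h(\cdot\mid X^{(L)}_{i,:})$. We assume that the link $K_h$ is known and satisfies $\mathrm{TV}(K_h(\cdot\mid x),K_h(\cdot\mid x'))\le\beta\|x-x'\|_2$ for some $\beta\ge1$. These games are homogeneous because the network is permutation equivariant.

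**Corollary 1.** *If $P^*$ belongs to the set transformer class, Theorem 2 holds with*
$$\mathcal E=O\Big(mL^2d^2\log(2mdB)+mLd^2\log\frac{2\beta NHT}{\delta}\Big).$$

For example, suppose the next state is obtained by adding $\mathcal N(0,\varsigma^2I_k)$ noise to $k$ output coordinates and applying any finite quantizer. This is a quantized version of the regulator model of Zhang et al. (2022). The supremum of the Gaussian densities with means in $[-1,1]^k$ has integral at most $(1+1/\varsigma)^k$. Proposition 1 then gives $D\le3(1+1/\varsigma)^{2k}(1+\log N)$, however fine the quantizer is.

## 5 Lower Bounds

Both bounds concern games with one type. They allow randomized learners that play and output arbitrary profiles.

**Theorem 3.** *Let $1\le k\le N$ and $0<\varepsilon\le1/8$. There is a class of $2^k$ homogeneous games with $S=A=2$ and $H=1$ such that every learner using $T\le k/(128\varepsilon^2)$ episodes has expected Nash gap at least $\varepsilon$ on some game in the class.*

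Thus the rate $\log|\Theta|/\varepsilon^2$ cannot be improved, however many agents are observed in each episode.

**Theorem 4.** *Let $k,n,\ell\ge1$ and $N\ge n(k+\ell)$. There is a class of $2^k$ homogeneous games with $A=2$, $H=\ell k$ and $S=n(2k-1)+3$ such that every learner using $T\le2^{k-1}/N-1$ episodes has expected Nash gap at least*
$$\frac{n\ell}{2N}\ge\frac{HS}{8k^2N}$$
*on some game in the class.*

Take $k=\lceil\log^2N\rceil$. Reaching accuracy $cHS/(N\log^4N)$, for a small constant $c$, then requires $N^{\Omega(\log N)}$ episodes. This is superpolynomial in $N$, $S$, $H$, $\log|\Theta|$ and $1/\varepsilon$. By Theorem 2, every accuracy above $16HS/N$ is attained at the optimal rate. For two actions, polynomial learnability therefore ends at $\varepsilon=\tilde\Theta(HS/N)$.

## 6 Concluding Remarks

Once a homogeneous population has order $HSA/\varepsilon$ agents, learning an $\varepsilon$-Nash equilibrium costs no more than density estimation. Estimating the joint kernel makes the experience of every agent count, and crowd aversion sends some agents wherever a deviator could go.

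Some questions remain. We do not know whether the factor $A$ in the population threshold is necessary. Our lower bounds use general homogeneous kernels, so smooth subclasses may allow smaller populations. Our results are also purely statistical: computing equilibria is PPAD-hard already for MFGs (Yardim, Goldman and He, 2024).

---

# Supplementary Materials

## A Proof of Proposition 2

We use backward induction on $h$. Given $U_{h+1}$, fix $\omega=(\mu,\nu)$. For a rule $\sigma\in\Delta(\mathcal A)^{\mathrm{supp}\,\nu}$, let $Q^\sigma(s,a)=(\hat{\mathcal T}_h^\sigma U_{h+1})(s,a,\nu)$. This is a polynomial in $\sigma$.

For each $s$, there is a unique $u^\sigma(s)>\max_aQ^\sigma(s,a)$ such that
$$\Phi(\sigma)(a\mid s)=\frac{4\lambda_h(s,\omega)}{u^\sigma(s)-Q^\sigma(s,a)}$$
sums to one over $a$. The root is nondecreasing in each entry of $Q^\sigma(s,\cdot)$ and commutes with adding a constant to all entries. It is therefore $1$-Lipschitz in the supremum norm. The denominators are at least $4\lambda_h(s,\omega)$, so $\Phi$ is continuous.

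Brouwer's theorem gives a fixed point $\sigma$. Setting $\pi_h(\cdot\mid\cdot,\omega)=\sigma$ and $U_h(\cdot,\omega)=u^\sigma$ yields (2). If $\lambda_h(s,\omega)=1/\nu(s)$, then $\Phi$ depends on $\omega$ only through $\nu$, and the fixed point can be chosen to depend only on $\nu$. ∎

## B Proof of Theorem 1

We need the following martingale lemma. Its upper bounds are forms of the Hellinger subadditivity of Jayram (2009). A truncated lower bound of a similar kind is used by Foster, Block and Misra (2024). We give a proof in Appendix G.

**Lemma 1.** *On a finite filtered probability space, let $\xi_1,\dots,\xi_n\ge0$ be adapted with $\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\le1$. Put*
$$\Delta_k=1-\mathbb E[\xi_k\mid\mathcal F_{k-1}],\qquad u=\prod_{k=1}^n\xi_k,\qquad\Gamma=\min\Big\{1,\sum_k\Delta_k\Big\}.$$
*Then*

- *(a) $\mathbb E(1-u)_+^2\le2\,\mathbb E\sum_k\Delta_k$;*
- *(b) $\mathbb E(1-u)^2\le2(1-\mathbb Eu)$;*
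- *(c) $\frac14\mathbb E\Gamma\le1-\mathbb Eu\le8\,\mathbb E\Gamma$.*

For two games $P,P'$, define
$$\Gamma(P,P')=\min\Big\{1,\sum_{h=0}^H\mathrm{Hel}^2\big(P_h(\cdot\mid Z_h),P'_h(\cdot\mid Z_h)\big)\Big\}.$$
Apply (c) under $P^\pi$ to the factors $\sqrt{P'_h(O_h\mid Z_h)/P_h(O_h\mid Z_h)}$, conditioning the factor of step $h$ on the history through $Z_h$. The policy cancels in the likelihood ratio, so for every profile $\pi$,
$$\tfrac14\,\mathbb E_{P^\pi}\Gamma(P,P')\le\mathrm{Hel}^2(P^\pi,P'^{\pi})\le8\,\mathbb E_{P^\pi}\Gamma(P,P').\tag{B.1}$$

*Proof of Theorem 1.* The proof has three parts.

- In the model, a deviator's return plus its bonus is at most the on-policy return plus $4HAD/N_*$.
- The probability that the deviator noticeably changes the law of the histogram path is at most its expected bonus.
- Until that happens, the model error is controlled by the on-policy error.

Write $D=D(\hat P)$ for the weights (1), and $D=S$ for the weights $1/\nu(s)$. In both cases,
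$$w_{h-1,i}(s\mid Z_{h-1},\nu_h)\le\nu_h(s)\lambda_h(s,\omega_h),\qquad\mathbb E_{\hat P}\Big[\sum_{j=1}^N\lambda_h(s_{h,j},\omega_h)\,\Big|\,Z_{h-1}\Big]\le D.\tag{B.2}$$
These are the only properties of the weights that we use.

Fix an agent $i$. Let $\mathcal T$ be the operator of Section 3.2 for the game $P$, and define $V_{H+1}=0$ and
$$V_h(s,\omega)=\max_a\big(\mathcal T_h^{\pi_h(\cdot\mid\cdot,\omega)}V_{h+1}\big)(s,a,\nu).$$
By backward induction, $V_h(s_{h,i},\omega_h)$ is the best return that agent $i$ can obtain in $P$ after any labeled history. Hence agent $i$ has a best response of the form $a_{h,i}=f_h(s_{h,i},\omega_h)$.

Let $P^f$ and $\hat P^f$ be the trajectory laws when $i$ plays $f$ and the others play $\pi$. Write $\hat{\mathbb E}^f$ and $\hat{\mathbb E}^\pi$ for expectations under $\hat P^f$ and $\hat P^\pi$. Set $\eta=\mathrm{Hel}(P^\pi,\hat P^\pi)$ and
$$b=\hat{\mathbb E}^f\sum_{h=1}^H\frac{\lambda_h(s_{h,i},\omega_h)}{\pi_h(a_{h,i}\mid s_{h,i},\omega_h)}.$$

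**Step 1: Bound the return of the deviator in the model.**

By (2), for every policy of agent $i$, its expected sum of rewards and bonuses in $\hat P$ telescopes to $\mathbb E_{\hat P}U_1(s_{1,i},\omega_1)$. This number does not depend on the policy. Under $\pi$, the conditional mean of $1/\pi_h(a_{h,i}\mid s_{h,i},\omega_h)$ is $A$. Therefore
$$J_i^{\hat P}(f,\pi_{-i})+4b=J_i^{\hat P}(\pi)+4A\sum_{h=1}^H\hat{\mathbb E}^\pi\lambda_h(s_{h,i},\omega_h).$$
Under $\hat P^\pi$, the agents of the same type as $i$ are exchangeable, and there are at least $N_*$ of them. By (B.2), each expectation in the sum is at most $D/N_*$. Thus
$$J_i^{\hat P}(f,\pi_{-i})+4b\le J_i^{\hat P}(\pi)+\frac{4HAD}{N_*}.\tag{B.3}$$

**Step 2: Compare the laws of the histogram path.**

Under $\hat P^\pi$, homogeneity makes $(\mu_h)$ a Markov chain. Denote its kernel by $M_h(\mu'\mid\mu_{h-1})$. It first draws the state histogram $\nu$, and then draws independent multinomial action counts in each occupied state.

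Condition on $\mathcal G_{h-1}=\sigma(Z_0,\dots,Z_{h-1})$. For a possible next histogram $\nu$ and $\omega=(\mu_{h-1},\nu)$, abbreviate
$$w(s)=w_{h-1,i}(s\mid Z_{h-1},\nu),\qquad a_s=f_h(s,\omega),\qquad\pi_s=\pi_h(a_s\mid s,\omega).$$
Under $\hat P^f$, the histogram $\nu$ has the same conditional law as under $M_h$. Given $\nu$, agent $i$ is in state $s$ with probability $w(s)$. Forcing one agent in state $s$ to play $a_s$ multiplies the multinomial probability of $\mu'$ by $\mu'(s,a_s)/(\nu(s)\pi_s)$. Hence
$$\hat P^f(\mu_h=\mu'\mid\mathcal G_{h-1})=M_h(\mu'\mid\mu_{h-1})\,\rho_h(\mu'),\qquad\rho_h(\mu')=\sum_{s:\nu(s)>0}w(s)\frac{\mu'(s,a_s)}{\nu(s)\pi_s}.\tag{B.4}$$

Let $W_0=1$ and $W_h=\prod_{k=1}^h\rho_k(\mu_k)^{-1}$, which is finite almost surely under $\hat P^f$. By (B.4), for every $g\ge0$,
$$\hat{\mathbb E}^f\big[g(\mu_h)/\rho_h(\mu_h)\mid\mathcal G_{h-1}\big]\le\sum_{\mu'}M_h(\mu'\mid\mu_{h-1})g(\mu').$$
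Applying this at steps $h,h-1,\dots,1$ gives, for every nonnegative function $g$ of the path,
$$\hat{\mathbb E}^f\big[W_h\,g(\mu_0,\dots,\mu_h)\big]\le\hat{\mathbb E}^\pi g(\mu_0,\dots,\mu_h).\tag{B.5}$$

We next show that $W_h$ is rarely small. Under $M_h$ and given $\nu$, the counts $\mu'(s,a_s)$ are independent $\mathrm{Binomial}(\nu(s),\pi_s)$ variables. So $\rho_h$ has conditional mean one, and by (B.2),
$$\mathrm{Var}_{M_h}(\rho_h\mid\nu)\le\sum_s\frac{w(s)^2}{\nu(s)\pi_s}\le\sum_sw(s)\frac{\lambda_h(s,\omega)}{\pi_s}.$$
Put $\xi_h=\rho_h(\mu_h)^{-1/2}$. Then $\hat{\mathbb E}^f[\xi_h^2\mid\mathcal G_{h-1}]\le1$, and
$$\begin{aligned}1-\hat{\mathbb E}^f[\xi_h\mid\mathcal G_{h-1}]&=1-\mathbb E_{M_h}\sqrt{\rho_h}=\tfrac12\mathbb E_{M_h}(1-\sqrt{\rho_h})^2\le\tfrac12\mathbb E_{M_h}(1-\rho_h)^2\\&\le\tfrac12\,\hat{\mathbb E}^f\Big[\frac{\lambda_h(s_{h,i},\omega_h)}{\pi_h(a_{h,i}\mid s_{h,i},\omega_h)}\,\Big|\,\mathcal G_{h-1}\Big].\end{aligned}$$
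Let $\tau$ be the first $h\in[H]$ with $W_h<1/4$, and let $\tau=H+1$ if there is none. Apply Lemma 1(a) with $\xi_h$ replaced by $1$ for $h>\tau$. On $\{\tau\le H\}$, the product is $\sqrt{W_\tau}<1/2$. Therefore
$$\hat P^f(\tau\le H)\le4\cdot2\cdot\frac b2=4b.\tag{B.6}$$

**Step 3: Transfer the model error to the deviation.**

By homogeneity, $\Delta_h=\mathrm{Hel}^2(P_h(\cdot\mid Z_h),\hat P_h(\cdot\mid Z_h))$ is a function of $\mu_h$. Put $\Gamma_h=\min\{1,\sum_{k=0}^h\Delta_k\}$ and $\Gamma_{-1}=0$. Each increment $\Gamma_h-\Gamma_{h-1}$ is a nonnegative function of $(\mu_0,\dots,\mu_h)$, and $\mathbf 1\{h<\tau\}\le4W_h$. By (B.5) and (B.1),
$$\hat{\mathbb E}^f\Gamma_{\tau-1}\le4\sum_{h=0}^H\hat{\mathbb E}^f\big[W_h(\Gamma_h-\Gamma_{h-1})\big]\le4\,\hat{\mathbb E}^\pi\Gamma_H\le16\eta^2.$$

Define
$$u=\prod_{h=0}^{\tau-1}\sqrt{\frac{P_h(O_h\mid Z_h)}{\hat P_h(O_h\mid Z_h)}}.$$
The event $\{h<\tau\}$ is determined before $O_h$ is drawn. So Lemma 1 applies under $\hat P^f$ with $\Gamma=\Gamma_{\tau-1}$. Parts (b) and (c) give
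$$\hat{\mathbb E}^f(1-u)^2\le16\,\hat{\mathbb E}^f\Gamma_{\tau-1}\le256\eta^2.$$
On $\{\tau=H+1\}$, $u^2$ is the likelihood ratio $P^f/\hat P^f$. Since $(1-u^2)_+\le2|1-u|$, inequality (B.6) yields
$$\mathrm{TV}(P^f,\hat P^f)\le\hat P^f(\tau\le H)+2\,\hat{\mathbb E}^f|1-u|\le4b+32\eta.$$

Total rewards lie in $[0,1]$. Combining the last bound with (B.3),
$$\begin{aligned}J_i^P(f,\pi_{-i})&\le J_i^{\hat P}(f,\pi_{-i})+4b+32\eta\\&\le J_i^{\hat P}(\pi)+\frac{4HAD}{N_*}+32\eta\le J_i^P(\pi)+\frac{4HAD}{N_*}+(32+\sqrt2)\eta.\end{aligned}$$
This holds for every $i$, which proves the bound. The Markov claim was shown in Appendix A. ∎

## C Proof of Proposition 3

Let $\zeta_t=\int\mathrm{Hel}^2((P^*)^{\pi_t},P_\theta^{\pi_t})\,q_t(\mathrm d\theta)$. We bound $\sum_t\zeta_t$ and then compare the median with the posterior.

**Step 1: Bound the posterior error.**

Define
$$Y_t(\theta)=\prod_{k\le t}\prod_{h=0}^H\sqrt{\frac{P_{\theta,h}(O_h^k\mid Z_h^k)}{P_h^*(O_h^k\mid Z_h^k)}},\qquad Y_t=\int Y_t(\theta)\,q_1(\mathrm d\theta).$$
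Since $q_t(\mathrm d\theta)=Y_{t-1}(\theta)q_1(\mathrm d\theta)/Y_{t-1}$, the conditional mean of $Y_t$ given the past and $\pi_t$ is $Y_{t-1}(1-\zeta_t)$. Hence $Y_t\exp(\sum_{k\le t}\zeta_k)$ is a nonnegative supermartingale started at one. With probability at least $1-\delta/2$,
$$\sum_{t=1}^T\zeta_t\le\log\frac2\delta-\log Y_T.$$

Let $\alpha=\delta/(4T(H+1))$ and $\theta\in\Theta_\alpha$. Couple the interactions of the learner with $P_\theta$ and with $P^*$ step by step. This shows that the two laws of all $T$ episodes are within total variation $\delta/4$. Their likelihood ratio is $Y_T(\theta)^2$, so
$$\mathbb E(1-Y_T(\theta))_+\le\mathbb E(1-Y_T(\theta)^2)_+\le\delta/4.$$
Average over $q_1$ conditioned on $\Theta_\alpha$ and apply Markov's inequality. With probability at least $1-\delta/2$, the average of $(1-Y_T(\theta))_+$ is at most $1/2$, and then $Y_T\ge q_1(\Theta_\alpha)/2$. A union bound gives $\sum_t\zeta_t\le\mathcal E$ with probability at least $1-\delta$.

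**Step 2: Compare the median with the posterior.**

Fix $t$ and a trajectory. Let $x_h$ be the Hellinger distance between $\hat P_{t,h}(\cdot\mid Z_h)$ and $P_h^*(\cdot\mid Z_h)$. Let $y_h(\theta)$ be the distance between $P_{\theta,h}(\cdot\mid Z_h)$ and $P^*_h(\cdot\mid Z_h)$. The true parameter is feasible in (3), so the triangle inequality gives
$$0\ge\int\big(|x_h-y_h(\theta)|-y_h(\theta)\big)q_t(\mathrm d\theta)=x_h-2\int\min\{x_h,y_h(\theta)\}\,q_t(\mathrm d\theta).$$
By Jensen's inequality, $\int\min\{x_h^2,y_h(\theta)^2\}\,q_t(\mathrm d\theta)\ge x_h^2/4$.

Put $c=1/\max\{1,\sum_hx_h^2\}$. The quantity $c\sum_h\min\{x_h^2,y_h(\theta)^2\}$ is at most $1$ and at most $\sum_hy_h(\theta)^2$. It is therefore at most $\Gamma(P^*,P_\theta)$. Integrating over $\theta$,
$$\int\Gamma(P^*,P_\theta)\,q_t(\mathrm d\theta)\ge\frac c4\sum_hx_h^2=\frac14\Gamma(P^*,\hat P_t).$$
Take expectations under $(P^*)^{\pi_t}$ and use both sides of (B.1):
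$$\mathrm{Hel}^2\big((P^*)^{\pi_t},\hat P_t^{\pi_t}\big)\le8\,\mathbb E\,\Gamma(P^*,\hat P_t)\le32\int\mathbb E\,\Gamma(P^*,P_\theta)\,q_t(\mathrm d\theta)\le128\,\zeta_t.$$
Summing over $t$ proves the proposition. ∎

## D Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\eta_t=\mathrm{Hel}((P^*)^{\pi_t},\hat P_t^{\pi_t})$ and $\bar\eta=\sqrt{128\mathcal E/T}$. By Proposition 3, $T^{-1}\sum_t\eta_t^2\le\bar\eta^2$ with probability at least $1-\delta$. The first claim follows from Theorem 1, the Cauchy–Schwarz inequality and $34\sqrt{128}<385$.

For the second claim, draw $\ell$ indices independently and uniformly from $[T]$. At least half of all indices have $\eta_t\le\sqrt2\,\bar\eta$, so one of the drawn indices does with probability at least $1-\delta$.

For each drawn $t$, restart the estimator and play $\pi_t$ for $T$ episodes. Call the resulting estimates $\tilde P_1,\dots,\tilde P_T$, and compute the score
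$$\frac1T\sum_{k=1}^T\mathrm{Hel}\big(\tilde P_k^{\pi_t},\hat P_t^{\pi_t}\big).$$
By Proposition 3 and the triangle inequality, the score is within $\bar\eta$ of $\eta_t$ with probability at least $1-\delta$. On all these events, the index with the smallest score has $\eta_t\le(2+\sqrt2)\bar\eta$. Theorem 1 gives the claim. For Markov policies, run the algorithm with the weights $1/\nu(s)$. ∎

*Proof of Corollary 1.* We repeat the row-wise stability argument of Zhang et al. (2022) in our parameterization. Let $\|\theta-\theta'\|_\infty\le\epsilon$. Let $x_l$ be the largest Euclidean distance between corresponding rows of the two networks after layer $l$, so that $x_0=0$. In layer $l+1$, all input rows have norm at most one. The attention matrices have operator norm at most $dB$, and their differences have operator norm at most $d\epsilon$.

The attention logits therefore differ by at most $2dBx_l+d\epsilon$. The absolute entries of the softmax Jacobian sum to at most two, so each row of attention weights differs by at most $2(2dBx_l+d\epsilon)$ in $\ell_1$. The value vectors have norm at most $dB$ and differ by at most $dBx_l+d\epsilon$. The feedforward outputs differ by at most $mdB^2x_l+2mdB\epsilon$. Since the projection is nonexpansive,
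$$x_{l+1}\le(dB+4d^2B^2+mdB^2)x_l+(d+2d^2B+2mdB)\epsilon\le\kappa(x_l+\epsilon),\qquad\kappa=6md^2B^2.$$
Thus $x_L\le2\kappa^L\epsilon$ for every $N$, and the joint kernels are within total variation $2N\beta\kappa^L\epsilon$.

Take $\epsilon=\alpha/(2N\beta\kappa^L)$ with $\alpha\le1$. The parameters within distance $\epsilon$ of the truth lie in $\Theta_\alpha$ and have prior mass at least $(\epsilon/(2B))^p$. Hence
$$e(\alpha)\le4mLd^2\Big(L\log\kappa+\log\frac{4B\beta N}{\alpha}\Big).$$
Substituting $\alpha=\delta/(4T(H+1))$ proves the corollary. ∎

## E Proof of Proposition 1

Fix $h$ and $z$. Write $s_1',\dots,s_N'$ for the next states and $\nu'$ for their histogram. We must bound
$$\mathcal D=\mathbb E\sum_s\max_i\Pr(s_i'=s\mid\nu')=\sum_\nu\sum_s\max_i\Pr(s'_i=s,\ \nu'=\nu).$$
Clearly $\mathcal D\le S$. By Jensen's inequality, conditioning on further information can only increase the first expression.

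**Step 1: Latent labels.**

Condition on all labels $y_1,\dots,y_N$ and on the numbers $n(y,s)$ of agents with label $y$ and state $s$. Let $n(y)=\sum_sn(y,s)$. Agents with the same label are exchangeable, so the conditional probability that $s_i'=s$ is
$$\frac{n(y_i,s)}{n(y_i)}\le\sum_{y:n(y)>0}\frac{n(y,s)}{n(y)}.$$
The right side does not depend on $i$, and its sum over $s$ is at most $k$.

**Step 2: Reduce the independent case to guessing a missing agent.**

Condition on the common random variable. Let $F_i$ be the law of the histogram of all agents except $i$. By independence,
$$\mathcal D=\sum_s\sum_{\nu^-}\max_i\,p_i(s)F_i(\nu^-)\le C\sum_{\nu^-}\max_iF_i(\nu^-)=C\sum_{i=1}^NF_i(E_i).\tag{E.1}$$
Here $\nu^-$ ranges over histograms of $N-1$ agents, and the sets $E_1,\dots,E_N$ partition them according to a maximizing index.

**Step 3: Order the agents by overlap.**

Let $o_{ij}=\sum_s\min\{p_i(s),p_j(s)\}$ and $\bar p(s)=\max_ip_i(s)$. Discard the states with $\bar p(s)=0$. Since $\min\{p_i,p_j\}\ge p_ip_j/\bar p$, the Cauchy–Schwarz inequality gives, for every $I\subseteq[N]$,
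$$\sum_{i,j\in I}o_{ij}\ge\sum_s\frac{\big(\sum_{i\in I}p_i(s)\big)^2}{\bar p(s)}\ge\frac{|I|^2}{C}.$$
So every nonempty $I$ contains an agent $i$ with $\sum_{j\in I}o_{ij}\ge|I|/C$. Removing such agents one at a time and numbering them from $N$ downward, we obtain
$$d_i:=\sum_{j\le i}o_{ij}\ge i/C\qquad\text{for all }i.$$

**Step 4: Exchange the missing agent with an earlier one.**

Fix $i$. Let $v_i=1$, and let $v_j=\min\{1,p_i(s'_j)/p_j(s'_j)\}$ for $j<i$. These variables are independent, lie in $[0,1]$, and have means $o_{ij}$. Hence $v=\sum_{j\le i}v_j/d_i$ has mean one and variance at most $1/d_i$.

Let $\chi$ indicate that the histogram of all agents except $i$ lies in $E_i$. For $j<i$, weighting by $v_j$ replaces the law $p_j$ of $s_j'$ by $\min\{p_i,p_j\}\le p_i$. Thus $\mathbb E[v_j\chi]\le F_j(E_i)$, which also holds for $j=i$. Since $1\le2v+(1-v)^2$,
$$F_i(E_i)=\mathbb E\chi\le\frac2{d_i}\sum_{j\le i}F_j(E_i)+\frac1{d_i}\le\sum_{j\le i}\frac{2C}jF_j(E_i)+\frac Ci.$$
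The sets $E_i$ are disjoint, so summing over $i$ gives
$$\sum_iF_i(E_i)\le3C\sum_{j=1}^N\frac1j\le3C(1+\log N).$$
Together with (E.1), this proves the bound.

Finally, suppose the $p_i$ span a space of dimension at most $k$. Choose among them a basis of maximal volume, a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, every $p_i$ has coefficients in $[-1,1]$ in this basis. So $\bar p$ is at most the sum of the basis distributions, and $\sum_s\bar p(s)\le k$. ∎

## F Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $\mathcal S=\mathcal A=\{0,1\}$, $\theta\in\{0,1\}^k$ and $\gamma=2\varepsilon\le1/4$. At step $0$, draw $x$ uniformly from $[k]$. Put a uniformly random set of $x$ agents in state $1$ and the rest in state $0$. At step $1$, toss one coin $c\in\{0,1\}$ with $\Pr(c=\theta_x)=1/2+\gamma$. Agent $i$ receives $\mathbf 1\{a_{1,i}=c\}$, and the states do not change. The game is homogeneous, since $x$ can be read from the histogram.

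Agent $1$ can always play $\theta_x$. Hence every profile has Nash gap at least $2\gamma\Pr(a_{1,1}\ne\theta_x)$.

The data are a function of the initial states, the coins and the learner's randomness. If $\theta$ and $\theta'$ differ in one coordinate, the KL divergence between their data laws is at most
$$\frac Tk\cdot2\gamma\log\frac{1/2+\gamma}{1/2-\gamma}\le\frac{16\gamma^2T}{k}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniform $\theta$, any randomized guess of a given coordinate is wrong with probability at least $1/4$. The initial state of a fresh episode is independent of $\theta$ and the data. The expected gap, averaged over $\theta$, is therefore at least $\gamma/2=\varepsilon$. ∎

*Proof of Theorem 4.* We build a game in which a few agents try to spell a password $\theta\in\{0,1\}^k$.

**Step 1: Construct the games.**

There are $n$ teams. The local states are *idle*, *won*, *lost*, a leader state for each team, and recorder states $(j,l,y)$ with $j\in[n]$, $l\in[k-1]$ and $y\in\{0,1\}$. Thus $S=n(2k-1)+3\le4nk$. At step $0$, a uniformly random assignment gives each team $j$ one leader and the recorders $(j,l,0)$ for $l\in[k-1]$. The remaining agents are idle.

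The episode consists of $\ell$ rounds of $k$ steps. At step $l<k$ of a round, recorder $l$ of each team stores the action of that team's leader. At step $k$, the stored bits and the leader's current action form a word. The leader moves to *won* if this word is $\theta$, and to *lost* otherwise. Unless the round is the last, $n$ idle agents are then assigned uniformly at random as the new leaders. There are enough of them because $N\ge n(k+\ell)$.

The only reward is paid at step $H$, and it equals one for each agent whose next state is *won*. On joint states that are not of the intended form, the kernel changes nothing and pays nothing. No rule refers to the labels of the agents, so the game is homogeneous.

**Step 2: Bound the gap.**

Leaders are chosen independently of all actions, so each agent serves as a leader with probability $n\ell/N$. It can secure this expected return by spelling $\theta$. Let $\varphi$ be the probability that some leader wins in a fresh episode played with the learner's output. The expected returns of all agents sum to at most $n\ell\varphi$. The largest gain from deviating is at least the average gain, so the expected Nash gap is at least $(1-\varphi)n\ell/N$.

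Until the first win, the $T$ training episodes and the fresh episode can be coupled with those of a game in which no word wins. In that game at most $(T+1)n\ell$ words are spelled, and they are independent of $\theta$. Averaging over uniform $\theta$ and using $n\ell\le N$,
$$\mathbb E_\theta\,\varphi\le(T+1)N\,2^{-k}\le\tfrac12.$$
So the expected gap is at least $n\ell/(2N)$ for some $\theta$. Finally, $H=\ell k$ and $S\le4nk$ give $n\ell\ge HS/(4k^2)$. ∎

## G Proof of Lemma 1

Let $u_k=\xi_1\cdots\xi_k$ and $u_0=1$. Note that $\Delta_k\in[0,1]$ is $\mathcal F_{k-1}$-measurable. Part (b) follows from $\mathbb Eu^2\le1$.

Let $g(x)=(1-x)_+^2$. We claim that for every $\mathcal F_{k-1}$-measurable $v\ge0$,
$$\mathbb E[g(v\xi_k)\mid\mathcal F_{k-1}]\le g(v)+2\Delta_k.\tag{G.1}$$
If $v\le1$, the left side is at most $1-2v(1-\Delta_k)+v^2=g(v)+2v\Delta_k$. If $v>1$, then $g(v\xi_k)\le g(\xi_k)$, and the case $v=1$ applies. Taking $v=u_{k-1}$ and summing over $k$ proves (a).

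Taking $v=u_{k-1}/2$ instead gives $\mathbb Eg(u/2)\le\frac14+2\,\mathbb E\sum_k\Delta_k$. Since $1-x\le2g(x/2)-\frac12$ for all $x\ge0$,
$$1-\mathbb Eu\le4\,\mathbb E\sum_k\Delta_k.\tag{G.2}$$
To truncate the sum, let $k^*$ be the first $k$ with $\Delta_1+\dots+\Delta_k>1$, if there is one. The event $\{k^*=k\}$ lies in $\mathcal F_{k-1}$. Replace $\xi_{k^*}$ by $0$ and all later factors by $1$. The new factors satisfy the hypothesis, their product is at most $u$, and the corresponding $\Delta_k$ sum to at most $2\Gamma$. Applying (G.2) to them proves the upper bound in (c).

For the lower bound, we use $\mathbb E[u\mid\mathcal F_{k-1}]\le u_{k-1}$ to get
$$1-\mathbb Eu=\sum_k\mathbb E[u_{k-1}\Delta_k]\ge\mathbb E\Big[u\sum_k\Delta_k\Big]\ge\mathbb E[u\Gamma].$$
Since $1\le2u+(1-u)^2$ and $\Gamma\le1$, we have $\Gamma\le2u\Gamma+(1-u)^2$. Taking expectations and using (b) gives $\mathbb E\Gamma\le4(1-\mathbb Eu)$. ∎
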